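\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PV}{\mathcal{PV}}
\newcommand{\clV}{\mathrm{cl}\,\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\succcurlyeq}

\title{A Short Convergence Proof of Policy Iteration\\ for General-Sum Stochastic Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Kudo and Akimoto for Pareto-optimal policy iteration in two-player general-sum stochastic Stackelberg games.
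Their proof locates the limit through two separate quantitative arguments by contradiction.
In this paper, we replace both with one observation: a policy that passes the improvement test at all sufficiently late iterations has the limit as its value function.
The resulting proof is short and self-contained, and it covers exact and approximate updates with any Pareto-compliant scalarization.
We also correct one clause.
Convergence to the Pareto front for a myopic leader holds when best responses are unique or ties favor the leader, but a two-state game refutes it for arbitrary tie-breaking.
Under every tie-breaking rule, no policy strictly dominates a myopic leader's limit.
\end{abstract}

\section{Introduction}

Policy iteration solves a Markov decision process (MDP) by alternating between evaluating a policy and improving it \citep{Howard1960}.
Because an action can be chosen separately at each state, a single policy is optimal at all states, and the values increase to that optimum.

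A stochastic Stackelberg game (SSG) lacks this structure.
A \emph{leader} commits to a policy and a \emph{follower} plays a best response, so a change at one state can alter the response at any other.
The leader may then have no stationary policy that is best at all states.
\citet{Kudo2025} therefore target the Pareto front of the leader's value functions.
Their main theorem (Theorem~11) says that their policy iteration converges monotonically to a boundary point of the set of value functions, that the limit satisfies a cone inequality, and that it is Pareto-optimal when the leader is myopic.
In this study, we give a simpler proof of that theorem.

\subsection{Main Contributions}

First, we derive all the claims about the location of the limit from Lemma~\ref{lem:limit}, whose proof lets $t\to\infty$ in one inequality (Section~\ref{sec:iteration}).
No norm estimates or auxiliary constants are needed, and the cone inequality is proved for all discount rates at once.
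We assume no result of \citet{Kudo2025}; their policy improvement theorem is reproved in a few lines (Section~\ref{sec:improvement}).

Second, we examine the role of ties.
\citet{Kudo2025} assume unique best responses and add that ties are otherwise broken deterministically.
We prove their entire statement under uniqueness, and also when ties favor the leader.
For an arbitrary rule, we prove Statements (a)--(c) unchanged.
Statement (d), on the myopic leader, is false in that generality (Section~\ref{sec:ties}), and we prove it with the set of value functions in place of its closure.

\section{Preliminaries}

\paragraph{Notation}
Let $\cS$ be a finite state space, and let $\one\in\R^{\cS}$ be the all-ones vector.
For $u,v\in\R^{\cS}$, we write $u\dom v$ if $u(s)\ge v(s)$ for every $s$, and $u\succ v$ if in addition $u\ne v$.
The set of probability distributions on a finite set $X$ is $\Delta(X)$.

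\paragraph{Discounted values}
A Markov chain with transition matrix $P$, reward vector $r$, and discount rate $\gamma\in[0,1)$ has the value function
\begin{equation}\label{eq:value}
\sum_{k\ge0}\gamma^kP^kr=(I-\gamma P)^{-1}r.
\end{equation}
The matrix $(I-\gamma P)^{-1}=\sum_{k\ge 0}\gamma^kP^k$ has nonnegative entries and is continuous in $P$.

\section{Problem Setting}

We use the model of \citet{Kudo2025}.
The leader $A$ and the follower $B$ have finite action spaces $\mathcal{A}$ and $\mathcal{B}$, rewards $\hat r_A,\hat r_B:\cS\times\mathcal{A}\times\mathcal{B}\to\R$, and discount rates $\gamma_A,\gamma_B\in[0,1)$.
The transition law is $\hat p(s'|s,a,b)$.
Let $\cW_A=\Delta(\mathcal{A})^{\cS}$ be the compact set of the leader's stationary policies, and let $\cW_B^d=\mathcal{B}^{\cS}$ be the finite set of the follower's deterministic stationary policies.
For $(f,g)\in\cW_A\times\cW_B^d$, the value function $V_i^{fg}$ of player $i$ is \eqref{eq:value} with
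\[
\gamma=\gamma_i,\qquad
r(s)=\sum_a f(a|s)\,\hat r_i(s,a,g(s)),\qquad
P(s,s')=\sum_a f(a|s)\,\hat p(s'|s,a,g(s)).
\]
It is continuous in $f$, and its entries are at most $\max|\hat r_i|/(1-\gamma_i)$ in absolute value.

\begin{definition}[Follower's best response]
A policy $g\in\cW_B^d$ is a \emph{best response} to $f$ if $V_B^{fg}\dom V_B^{fg'}$ for all $g'\in\cW_B^d$.
A \emph{tie-breaking rule} selects one best response $R_B^*(f)$ for each $f$, and we set $V_A^{f\dag}:=V_A^{fR_B^*(f)}$.
The rule \emph{favors the leader} if $V_A^{f\dag}\dom V_A^{fg}$ for every $f$ and every best response $g$ to $f$.
\end{definition}

For fixed $f$, the follower faces a finite discounted MDP.
Thus best responses exist, and they are exactly the deterministic policies that are greedy for its optimal value function \citep[Chapter~6]{Puterman1994}.
If best responses are unique, the rule trivially favors the leader.
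Unless stated otherwise, the rule is fixed but arbitrary.

\begin{definition}[Pareto optimality]
Let $\cV:=\{V_A^{f\dag}:f\in\cW_A\}$, with closure $\clV$ and boundary $\partial\cV$ in $\R^{\cS}$.
The \emph{Pareto front} $\PV$ consists of the $v\in\clV$ for which no $u\in\clV$ satisfies $u\succ v$.
\end{definition}

\section{Related Work}

\citet[Appendix~F]{Kudo2025} give the only earlier proof of the theorem that we know of.
For the cone inequality, they introduce a ratio, a slack parameter, and an auxiliary value vector, choose an iteration that meets two accuracy requirements, and reach a contradiction through two chains of estimates.
That argument needs $\gamma_A>0$, and a second contradiction argument treats $\gamma_A=0$.
These are the parts that we replace.
Identity~\eqref{eq:identity} and inequality~\eqref{eq:gain} below already appear in their proofs, and our arguments for Statements (a) and (b) are condensed forms of theirs.

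Identity~\eqref{eq:identity} is standard for MDPs, where it is a matrix form of the performance difference lemma \citep{Kakade2002}.
Passing to the limit along monotone iterates is also a classical way to analyze policy iteration; see \citet{Bokanowski2009} and \citet{Azimzadeh2016}.
Those results let the control be chosen state by state, so they do not apply here.

\citet{Stengel2010} analyze how the follower's ties affect the leader's payoff in normal-form games.
Resolving ties for the leader gives the strong Stackelberg equilibrium, studied in SSGs by \citet{Bucarey2022} and \citet{Dibangoye2025}.
The compactness step at the end of our proof is the usual argument that this convention makes the leader's payoff upper semicontinuous.
\citet{Jeong2026} bound the error of Stackelberg Q-value iteration, which is a different algorithm from the one considered here.

\section{Analysis of Pareto-Optimal Policy Iteration}

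\subsection{Policy Improvement Theorem}\label{sec:improvement}

Let $r_f$ and $P_f$ be the leader's reward vector and the transition matrix under $(f,R_B^*(f))$, and define
\[
T_fv:=r_f+\gamma_AP_fv .
\]
The Q-function $Q_A^{f'\dag}(\cdot,f)$ of \citet{Kudo2025} is $T_fV_A^{f'\dag}$.
Since $r_f=(I-\gamma_AP_f)V_A^{f\dag}$ by \eqref{eq:value}, every $v\in\R^{\cS}$ satisfies
\begin{equation}\label{eq:identity}
T_fv-v=(I-\gamma_AP_f)\bigl(V_A^{f\dag}-v\bigr).
\end{equation}
This identity gives their policy improvement theorem (their Theorem~8), as shown in Appendix~\ref{apdx:improve}.

\begin{theorem}\label{thm:improve}
For all $f\in\cW_A$ and $v\in\R^{\cS}$:
\begin{itemize}\setlength\itemsep{0em}
\item[(a)] $T_fv\dom v$ implies $V_A^{f\dag}\dom T_fv\dom v$;
\item[(b)] $T_fv=v$ if and only if $V_A^{f\dag}=v$;
\item[(c)] $T_fv\succ v$ if and only if $V_A^{f\dag}-v\succ\gamma_AP_f(V_A^{f\dag}-v)$.
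\end{itemize}
\end{theorem}

\subsection{Convergence of the Iteration}\label{sec:iteration}

Fix $\epsilon\in[0,1)$ and a \emph{Pareto-compliant scalarization} $\cL$, that is, a continuous real function with $\cL[u]>\cL[v]$ whenever $u\succ v$.\footnote{The domain of $\cL$ may be any closed subset of $\R^{\cS}$ that contains $\cV$ and the vectors at which \eqref{eq:update} evaluates $\cL$. We use only these vectors and their limits.}
Given the current policy $f_t$, write $v_t:=V_A^{f_t\dag}$.
The policies that pass the improvement test form the set
\[
\cW_{\dom}(f_t):=\{f\in\cW_A: T_fv_t\dom v_t\}.
\]
The algorithm moves to any $f_{t+1}\in\cW_{\dom}(f_t)$ such that
\begin{equation}\label{eq:update}
\cL[T_{f_{t+1}}v_t]-\cL[v_t]\ \ge\ (1-\epsilon)\sup_{f\in\cW_{\dom}(f_t)}\bigl(\cL[T_fv_t]-\cL[v_t]\bigr).
\end{equation}
Exact maximization is the case $\epsilon=0$.

\begin{theorem}\label{thm:main}
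Let $\{f_t\}_{t\ge0}$ be any such sequence, with $f_0\in\cW_A$ arbitrary. Then:
\begin{itemize}\setlength\itemsep{0em}
\item[(a)] $v_{t+1}\dom v_t$ for all $t$, and $v_t$ converges to a limit $v_\infty$;
\item[(b)] $v_{t+1}=v_t$ if and only if $v_t=v_\infty$;
\item[(c)] $v_\infty\in\partial\cV$, and every $v\in\cV$ satisfies
\begin{equation}\label{eq:cone}
\min_{s\in\cS}\bigl(v(s)-v_\infty(s)\bigr)\le\gamma_A\max_{s\in\cS}\bigl(v(s)-v_\infty(s)\bigr);
\end{equation}
\item[(d)] if $\gamma_A=0$, no $v\in\cV$ satisfies $v\succ v_\infty$. If, in addition, best responses are unique or the tie-breaking rule favors the leader, then $v_\infty\in\PV$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{apdx:main}.
Its key idea is to hold a competing policy $f$ fixed.
Although $T_fv$ can be discontinuous in $f$, it is affine in $v$, so we may take the limit first and then argue at $v_\infty$ itself.
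This gives the following lemma, which is proved in the same appendix.

\begin{lemma}\label{lem:limit}
If $f\in\cW_{\dom}(f_t)$ for all sufficiently large $t$, then $V_A^{f\dag}=v_\infty$.
\end{lemma}

A policy that violated \eqref{eq:cone}, or that strictly dominated a myopic leader's limit, would pass the test at all late iterations.
The lemma excludes both.

\subsection{Dependence on Tie-Breaking}\label{sec:ties}

The condition on ties in Theorem~\ref{thm:main}~(d) cannot be dropped.

\paragraph{Game with a limit outside the Pareto front}
Let $\cS=\{s_1,s_2\}$, $\mathcal{A}=\{-1,1\}$, $\mathcal{B}=\{0,1\}$, $\gamma_A=0$, and $\gamma_B=1/2$.
Table~\ref{tbl:game} lists the rewards and the deterministic transitions.
An indifferent follower chooses $b=0$.
For $f\in\cW_A$, let $z(f)\in[-1,1]$ be the mean of the leader's action at $s_1$.

\begin{table}[ht]
\centering
\caption{The game in Proposition~\ref{prop:example}. The leader's action is $a$.}\label{tbl:game}
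\smallskip
\begin{tabular}{ccccc}
\toprule
State & Follower's action & Leader's reward & Follower's reward & Next state\\
\midrule
$s_1$ & $0$ & $0$ & $0$ & $s_1$\\
$s_1$ & $1$ & $-a$ & $a$ & $s_1$\\
$s_2$ & $0$ & $0$ & $0$ & $s_2$\\
$s_2$ & $1$ & $1$ & $0$ & $s_1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:example}
In this game, $\PV=\{(0,1)\}$. However, for every $\cL$ and $\epsilon$, every run with $z(f_0)\le0$ has $v_\infty=(0,0)$.
\end{proposition}

The proof is in Appendix~\ref{apdx:example}.
The step that fails in the original proof of (d) is the equality
\[
\sup\{\cL[v]:v\in\cV,\ v\dom v_t\}=\max\{\cL[v]:v\in\clV,\ v\dom v_t\},
\]
whose two sides here are $\cL[(0,0)]$ and $\cL[(0,1)]$.
Our argument loses no case in which that step is valid.
Indeed, if $\gamma_A=0$ and the equality holds along a run, then \eqref{eq:gain} remains true with $T_fv_t$ replaced by any $v\in\clV$ with $v\dom v_\infty$, and letting $t\to\infty$ gives $v=v_\infty$.

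\section{Limitation and Future Work}

This study reduced the convergence theorem of \citet{Kudo2025} to one linear identity and one passage to the limit, and it corrected the myopic-leader statement for arbitrary tie-breaking.
Two limitations of the original theorem remain.
First, it does not establish Pareto optimality when $\gamma_A>0$.
Second, it takes the sequence of updates as given and says nothing about the cost of computing \eqref{eq:update}.
Since Statements (c) and (d) use that update only through (a) and Lemma~\ref{lem:limit}, they would carry over to any cheaper rule with these two properties.

\appendix

\section{Proof of Theorem~\ref{thm:improve}}\label{apdx:improve}

\begin{proof}
Statement (c) is immediate from \eqref{eq:identity}, and so is (b), because $I-\gamma_AP_f$ is invertible.
Its inverse is nonnegative, so $T_fv\dom v$ implies $V_A^{f\dag}\dom v$.
Then $V_A^{f\dag}-T_fv=\gamma_AP_f(V_A^{f\dag}-v)\dom0$, which gives (a).
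\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Lemma~\ref{lem:limit}}\label{apdx:main}

\paragraph{Proof of (a)}
Theorem~\ref{thm:improve}~(a) gives $v_{t+1}\dom T_{f_{t+1}}v_t\dom v_t$.
As $\cV$ is bounded, $v_t$ increases to some $v_\infty\in\clV$.
We also obtain $\cL[v_{t+1}]\ge\cL[T_{f_{t+1}}v_t]$, so \eqref{eq:update} yields
\begin{equation}\label{eq:gain}
(1-\epsilon)\bigl(\cL[T_fv_t]-\cL[v_t]\bigr)\le\cL[v_{t+1}]-\cL[v_t]
\qquad\text{for all } f\in\cW_{\dom}(f_t).
\end{equation}

\paragraph{Proof of (b)}
If $v_t=v_\infty$, then $v_{t+1}=v_t$ by (a).
Conversely, suppose $v_{t+1}=v_t$ and put $f=f_{t+2}$.
Then $T_fv_t\dom v_t$, and \eqref{eq:gain} gives $\cL[T_fv_t]\le\cL[v_t]$.
Pareto compliance forces $T_fv_t=v_t$, so $v_{t+2}=v_t$ by Theorem~\ref{thm:improve}~(b).
By induction, the sequence is constant from $t$ on.

\paragraph{Proof of Lemma~\ref{lem:limit}}
Let $t\to\infty$ in $T_fv_t\dom v_t$ and in \eqref{eq:gain}.
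By continuity, $T_fv_\infty\dom v_\infty$ and $\cL[T_fv_\infty]\le\cL[v_\infty]$.
Pareto compliance forces $T_fv_\infty=v_\infty$, so $V_A^{f\dag}=v_\infty$ by Theorem~\ref{thm:improve}~(b).

\paragraph{Proof of (c)}
Let $f\in\cW_A$ and $d:=V_A^{f\dag}-v_\infty$.
Since $P_f$ is stochastic, \eqref{eq:identity} gives
\[
\lim_{t\to\infty}(T_fv_t-v_t)=d-\gamma_AP_fd\ \dom\ \Bigl(\min_s d(s)-\gamma_A\max_s d(s)\Bigr)\one .
\]
If the number in parentheses were positive, we would have $f\in\cW_{\dom}(f_t)$ for all large $t$.
Lemma~\ref{lem:limit} would then give $d=0$, making that number zero.
This proves \eqref{eq:cone}.
For every $\eta>0$, the vector $v_\infty+\eta\one$ violates \eqref{eq:cone} and thus lies outside $\cV$.
As $v_\infty\in\clV$, it follows that $v_\infty\in\partial\cV$.

\paragraph{Proof of (d)}
When $\gamma_A=0$, we have $T_fv_t=V_A^{f\dag}$.
A policy with $V_A^{f\dag}\dom v_\infty$ therefore lies in every $\cW_{\dom}(f_t)$, and Lemma~\ref{lem:limit} gives $V_A^{f\dag}=v_\infty$.
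This is the first claim.

Now suppose that the rule favors the leader, as it does when best responses are unique.
Take $v\in\clV$ with $v\dom v_\infty$, say $v=\lim_nV_A^{h_n\dag}$.
Passing to a subsequence, we may assume that $h_n\to f\in\cW_A$ and that $R_B^*(h_n)=g$ for all $n$.
By continuity, $V_A^{fg}=v$ and $V_B^{fg}\dom V_B^{fg'}$ for all $g'\in\cW_B^d$.
Thus $g$ is a best response to $f$, and $V_A^{f\dag}\dom v\dom v_\infty$.
The first claim gives $v=v_\infty$.
Hence $v_\infty\in\PV$. \qed

\section{Proof of Proposition~\ref{prop:example}}\label{apdx:example}

\begin{proof}
Write $z=z(f)$ and $z^+=\max\{z,0\}$.
The follower's optimal values at $s_1$ and $s_2$ are $2z^+$ and $z^+$.
Its action value for $b=1$ therefore exceeds that for $b=0$ by $z$ at $s_1$ and by $z^+/2$ at $s_2$.
Thus it plays $b=1$ at both states if $z>0$, and $b=0$ at both states if $z\le0$.
The leader's value function is $(-z,1)$ in the first case and $(0,0)$ in the second, so
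\[
\cV=\{(0,0)\}\cup\{(-z,1):0<z\le1\}.
\]
Taking the closure adds only $(0,1)$, which strictly dominates every point of $\cV$.
Hence $\PV=\{(0,1)\}$.
On the other hand, the only $v\in\cV$ with $v\dom(0,0)$ is $(0,0)$ itself.
From $z(f_t)\le0$, the permitted updates are thus exactly the policies with $z\le0$, and $v_t=(0,0)$ for all $t$.
\end{proof}

\end{document}
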